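# A codimension-two theorem for approximate strong KKT points in tame multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Feng and Li proved that an approximate strong Karush–Kuhn–Tucker (ASKKT) point of a smooth multiobjective problem is a strong KKT (SKKT) point under cone-continuity regularity, a joint condition on the objectives and the constraints. We first obtain this conclusion under a strictly weaker condition, for locally Lipschitz data. We then suppose that the data are also definable in an o-minimal structure and that there are $p\ge2$ objectives. For every unconstrained problem, and for almost every right-hand side of a constrained one, we prove without any regularity condition that the ASKKT points which are not SKKT points have their objective values in a set of dimension at most $p-2$. For two objectives this set is finite. For fixed constraints we consider polynomially bounded structures and ASKKT sequences with approximate complementarity. There the same bound holds for all definable locally Lipschitz objectives if and only if the constraints are CAKKT-regular outside a set of dimension at most $p-2$. Examples show that the bound is attained and that the restrictions cannot be dropped.

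**Keywords** Multiobjective optimization · Strong KKT conditions · Sequential optimality conditions · Regularity conditions · O-minimal structures

**Mathematics Subject Classification** 90C29 · 90C46 · 03C64

## 1 Introduction

A multiplier rule for a multiobjective problem says nothing about an objective whose multiplier is zero. The strong Karush–Kuhn–Tucker (SKKT) condition therefore asks for a positive multiplier on every objective. Assumptions on the constraints alone do not secure it at every efficient point, and the known sufficient conditions involve the objectives too (Maeda 1994). See Haeser and Ramos (2020) and Stein and Volk (2023) for weakest constraint qualifications attached to several notions of Pareto optimality.

Numerical methods produce sequences that satisfy a multiplier rule only approximately. In scalar optimization this is expressed by the approximate KKT (AKKT) condition of Andreani et al. (2011) and by the complementary version (CAKKT) of Andreani et al. (2010). The weakest constraint qualifications under which these imply KKT are, respectively, the cone-continuity property (CCP) and CAKKT-regularity (Andreani et al. 2016, 2018). Giorgi et al. (2016) and Tuyen et al. (2019) developed such conditions for weakly efficient solutions.

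Feng and Li (2018) introduced the approximate strong KKT (ASKKT) condition and showed that it holds at every local efficient point. Their main result, Theorem 4.2, states that an ASKKT point satisfying cone-continuity regularity (CCR) is an SKKT point. Golestani (2022) extended it to locally Lipschitz data, and Maurya and Mishra (2022) gave a version with approximate complementarity. Each of these results assumes a regularity condition at the limit point. The CCR is a severe one. For instance, it fails at every efficient point of a smooth strictly convex problem that has at least as many variables as objectives and constraints together (Proposition 3.1).

We improve the theorem of Feng and Li in two steps. The first is elementary: for locally Lipschitz data, the CCR can be replaced by a strictly weaker condition (Theorem 3.1). The second is our main contribution. It concerns $p\ge2$ objectives and locally Lipschitz data that are *tame*, that is, definable in an o-minimal structure. Semialgebraic data are the basic example.

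- For all right-hand sides of the constraints outside a closed null set, the CCR can be deleted from the theorem, except at points whose objective values lie in a set of dimension at most $p-2$ (Theorem 4.1). This covers every unconstrained tame problem.
- Let the constraints be fixed and the structure polynomially bounded. Outside a set of values of dimension at most $p-2$, the normalized objective multipliers of every complementary ASKKT sequence converge to a strictly positive vector, which depends only on the limiting objective value. No constraint qualification is needed for this (Theorem 4.2).
- In the same setting, we characterize the constraint systems for which, whatever the tame objectives, complementary ASKKT implies SKKT outside such a set of values. They are those that are CAKKT-regular outside a set of dimension at most $p-2$ (Theorem 4.3).

A nondegenerate Pareto front has dimension $p-1$, so the exceptional set has at most the dimension of its edge. Gebken et al. (2019) relate the edge of the Pareto critical set to vanishing multipliers for smooth problems under rank assumptions. We make no rank assumption. Our bound is also different from the definable Sard theorem (Bolte et al. 2007) and from the generic validity of constraint qualifications (Bolte et al. 2018), because it is false for ordinary KKT points. For the unconstrained problem with $f(x)=(x_1^2,x_2)$, the KKT points $(0,s)$ are not SKKT points, and their values fill a line.

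Our proofs use standard o-minimal geometry and the chain rule for definable functions (Bolte et al. 2007; Davis et al. 2020). The derivative estimates in Lemma 4.1, and the use of a variable exponent in Example 6.2, are adapted from the theory of Thom stratifications (Kurdyka and Parusiński 1994; Loi 1998).

Section 2 fixes the notation and recalls the tools. Section 3 gives the pointwise result, and Sect. 4 the results for tame problems. Section 5 draws a consequence for proper efficiency. The examples of Sect. 6 show that the results are sharp.

## 2 Preliminaries

We study the problem

$$\min_{\mathbb R^p_+}\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_j(x)\le0,\ \ j=1,\dots,m, \tag{1}$$

where all $f_i,g_j:\mathbb R^n\to\mathbb R$ are locally Lipschitz and $m=0$ is allowed. Put $I:=\{1,\dots,p\}$ and $J:=\{1,\dots,m\}$. Let $X$ be the feasible set. For $x^0\in X$, let $A(x^0):=\{j\in J\mid g_j(x^0)=0\}$ and

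$$M(x^0):=\{\mu\in\mathbb R^m_+\mid \mu_j=0\text{ for }j\notin A(x^0)\}.$$

Inequalities between vectors, including strict ones, are componentwise. We write $e_i$ for the unit vectors, $\mathbf 1:=(1,\dots,1)$, $\|\cdot\|$ for the Euclidean norm, $|\lambda|:=\sum_i|\lambda_i|$, and $\Delta:=\{\lambda\in\mathbb R^p_+\mid|\lambda|=1\}$.

The symbol $\partial$ denotes the Clarke subdifferential, which reduces to the gradient for $C^1$ functions. For $\lambda\ge0$ and $\mu\ge0$ set

$$\Lambda(x,\lambda,\mu):=\sum_{i\in I}\lambda_i\partial f_i(x)+\sum_{j\in J}\mu_j\partial g_j(x),\qquad c(x,\mu):=\sum_{j\in J}|\mu_jg_j(x)|.$$

The subdifferential is convex-valued and locally bounded, and has closed graph (Clarke 1983). Hence $\Lambda$ is additive in $(\lambda,\mu)$ and has the following property.

**(C)** If $(x^k,\lambda^k,\mu^k)\to(x,\lambda,\mu)$ and $u^k\in\Lambda(x^k,\lambda^k,\mu^k)$, then a subsequence of $\{u^k\}$ converges to a point of $\Lambda(x,\lambda,\mu)$.

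**Definition 2.1** Let $x^0\in X$.

(a) $x^0$ is an *SKKT point* if $0\in\Lambda(x^0,\lambda,\mu)$ for some $\lambda>0$ and $\mu\in M(x^0)$. It is a *KKT point* if this holds with $\lambda\in\Delta$ in place of $\lambda>0$.

(b) $x^0$ is an *ASKKT point* if there are sequences with

$$x^k\to x^0,\qquad \lambda^k\ge0,\qquad \mu^k\in M(x^0),\qquad w^k\in\Lambda(x^k,\lambda^k,\mu^k), \tag{2}$$

such that $\lambda^k\ge\mathbf 1$ and $w^k\to0$.

(c) If, in addition, $c(x^k,\mu^k)\to0$, we speak of a *complementary ASKKT (CASKKT)* sequence and point.

For $C^1$ data, (b) is Definition 3.1 of Feng and Li (2018). By their Theorem 3.1 and their formula (5), every local efficient point of a $C^1$ problem is a CASKKT point.

For $S\subset I$, let $\mathcal L_S(x^0)$ be the set of limits of sequences $\{w^k\}$ that satisfy (2) with $\lambda^k_i=0$ for $i\notin S$. Let $\mathcal L^c_S(x^0)$ be the subset obtained by also requiring $c(x^k,\mu^k)\to0$. Define the convex cones

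$$\mathcal K(x^0):=\bigcup_{\mu\in M(x^0)}\Lambda(x^0,0,\mu),\qquad \mathcal D(x^0):=\bigcup_{\lambda\ge0,\ \mu\in M(x^0)}\Lambda(x^0,\lambda,\mu).$$

**Definition 2.2** A point $x^0\in X$ satisfies the *CCR* if $\mathcal L_I(x^0)\subset\mathcal D(x^0)$, and the *CCP* if $\mathcal L_\emptyset(x^0)\subset\mathcal K(x^0)$. It is *CAKKT-regular* if $\mathcal L^c_\emptyset(x^0)\subset\mathcal K(x^0)$.

For $C^1$ data these are the conditions cited in Sect. 1. The last two depend only on the constraints. The CCP implies CAKKT-regularity, and it holds for affine constraints and under the Mangasarian–Fromovitz condition (Andreani et al. 2016).

An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^q$, called *definable*, with the following properties. It contains the semialgebraic sets, it is closed under Boolean operations, products and projections, and its members in $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. The structure is *polynomially bounded* if every definable function of one variable is $O(\tau^r)$ as $\tau\to+\infty$, for some $r$. The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. There are also o-minimal structures that contain the exponential function.

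We use the following standard facts (van den Dries 1998; van den Dries and Miller 1996), with $\dim\emptyset:=-\infty$.

**(O1)** A set described by a first-order formula in definable sets is definable. For definable data, this applies to the graphs of the subdifferentials and to all the sets introduced above. A definable set-valued map with nonempty values has a definable selection.

**(O2)** A definable function of $t\in(0,\varepsilon)$ is monotone near $0$. In particular, it has a limit in $[-\infty,+\infty]$ as $t\downarrow0$.

**(O3)** Definable images and closures do not increase dimension, and the dimension of a finite union is the largest of the dimensions. Sets of dimension $0$ are finite. A definable $S\subset\mathbb R^q$ has $\dim S<q$ if and only if it has empty interior, and if and only if it is Lebesgue null. Moreover:

- If $\dim S\le d$, then removing a closed definable set of dimension less than $d$ leaves a $d$-dimensional $C^1$ submanifold, possibly empty.
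- If $\dim S\ge d\ge1$, then, up to a permutation of coordinates, $S$ contains the image of a definable $C^1$ map $s\mapsto(s,\gamma(s))$ defined on an open ball of $\mathbb R^d$. We call this map a *$d$-patch* in $S$.
- If $S$ lies in a product space, the set of $b$ for which $\{y\mid(y,b)\in S\}$ has dimension at least $d$ is definable, of dimension at most $\dim S-d$.

A *box* is a set $(0,\varepsilon)\times U$, where $U$ is an open ball of $\mathbb R^d$. Its points are written $(t,s)$. To *shrink* a box is to replace it by a box contained in it. We write $D_t$ and $D_l$ for the partial derivatives in $t$ and $s_l$, and $D_s$ for the Jacobian in $s$.

**(O4)** Given finitely many definable maps on a box and finitely many definable subsets of it, we can shrink the box so that the maps are $C^1$ and the box is contained in, or disjoint from, each subset.

To see this, take a compatible $C^1$ cell decomposition with $t$ as the last coordinate. Over an open cell in $U$, the lowest cell of the box is $\{0<t<\eta(s)\}$ with $\eta$ positive and continuous, and this cell contains a box.

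**(O5)** Let $\varphi:\mathbb R^n\to\mathbb R$ be definable and locally Lipschitz, and let $x$ be a definable map from a box to $\mathbb R^n$. After shrinking, $D(\varphi\circ x)=\langle v,Dx\rangle$ for all $v\in\partial\varphi(x)$ and all $D\in\{D_t,D_1,\dots,D_d\}$.

Indeed, we may assume that $x$ and $\varphi\circ x$ are $C^1$. Along any absolutely continuous curve $z$, for almost every $\tau$ one has $(\varphi\circ z)'(\tau)=\langle v,z'(\tau)\rangle$ for all $v\in\partial\varphi(z(\tau))$ (Davis et al. 2020, Theorem 5.8). By Fubini's theorem, the definable set on which the asserted identity fails is null. By (O4) we can avoid it.

## 3 A reduced cone-continuity regularity condition

We begin by showing how restrictive the CCR is.

**Proposition 3.1** *Let the data be $C^1$, and let $x^0$ be an isolated point of $Q:=\{x\in X\mid f(x)\le f(x^0)\}$. Then $\mathcal L^c_I(x^0)=\mathbb R^n$. If also $p+|A(x^0)|\le n$, then the CCR fails at $x^0$, and so does the weaker inclusion $\mathcal L^c_I(x^0)\subset\mathcal D(x^0)$.*

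*Proof* For any $v\in\mathbb R^n$, the point $x^0$ is a local minimizer of $-\langle v,\cdot\rangle$ on $Q$. Local minimizers satisfy the CAKKT condition (Andreani et al. 2010). Hence there are $x^k\to x^0$ and $\lambda^k,\mu^k\ge0$ with

$$\sum_i\lambda_i^k\nabla f_i(x^k)+\sum_j\mu_j^k\nabla g_j(x^k)\to v,\qquad c(x^k,\mu^k)\to0.$$

The multipliers of inactive constraints tend to zero and may be replaced by zero. Thus $v\in\mathcal L^c_I(x^0)$. The last assertion holds because a convex cone generated by at most $n$ vectors cannot be $\mathbb R^n$. □

If all the data are convex and some objective is strictly convex, then $Q=\{x^0\}$ at every efficient point. Otherwise the midpoint of $x^0$ and another point of $Q$ would dominate $x^0$.

A remedy is to leave out one objective at a time, as Maeda (1994) did in his tangent cone conditions.

**Definition 3.1** A point $x^0\in X$ satisfies the *reduced CCR (RCCR)* if

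$$\mathcal L_{I\setminus\{i\}}(x^0)\subset\mathcal D(x^0)\quad\text{for every }i\in I.$$

It satisfies the *complementary RCCR* if these inclusions hold with $\mathcal L^c$ in place of $\mathcal L$.

The CCR implies the RCCR, which implies the complementary RCCR. When $p=1$, the RCCR also follows from the CCP. It is then a common weakening of two conditions that Feng and Li showed to be independent.

**Theorem 3.1** *An ASKKT point of problem (1) that satisfies the RCCR is an SKKT point. So is a CASKKT point that satisfies the complementary RCCR.*

*Proof* Take sequences as in Definition 2.1 and fix $i\in I$. We can write

$$w^k/\lambda_i^k=u^k+z^k,\qquad u^k\in\partial f_i(x^k),\quad z^k\in\Lambda\big(x^k,\ \lambda^k/\lambda^k_i-e_i,\ \mu^k/\lambda^k_i\big).$$

The left side tends to $0$ because $\lambda_i^k\ge1$. Along a subsequence, $u^k\to u\in\partial f_i(x^0)$, so $-u\in\mathcal L_{I\setminus\{i\}}(x^0)$. For a CASKKT sequence we even have $-u\in\mathcal L^c_{I\setminus\{i\}}(x^0)$, since $c(x^k,\mu^k/\lambda_i^k)\le c(x^k,\mu^k)$.

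In either case $-u\in\mathcal D(x^0)$. Thus $0\in\Lambda(x^0,\lambda^{(i)},\mu^{(i)})$ for some $\lambda^{(i)}\ge e_i$ and $\mu^{(i)}\in M(x^0)$. Summing over $i$ gives the SKKT condition. □

**Example 3.1** (RCCR does not imply CCR) Let $n\ge p\ge2$, $m=0$ and $f_i(x)=\|x-a_i\|^2$, where $a_1,\dots,a_p$ are affinely independent. The KKT points form the simplex $T:=\operatorname{conv}\{a_1,\dots,a_p\}$, and the SKKT points form its relative interior.

Each $x^0\in T$ is the unique minimizer of $\langle\lambda,f\rangle$ for some $\lambda\in\Delta$, so $Q=\{x^0\}$. Hence every point of $T$ is efficient and CASKKT. By Proposition 3.1, none satisfies the CCR.

If $x^0$ is in the relative interior of $T$, any $p-1$ of the gradients $2(x^0-a_i)$ are linearly independent. The multipliers in the definition of $\mathcal L_{I\setminus\{i\}}(x^0)$ are then bounded, and the RCCR holds by (C). So Theorem 3.1 applies at every SKKT point of this problem, whereas the theorem of Feng and Li applies at none.

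## 4 Global convergence without regularity of the objectives

Throughout this section, $p\ge2$ and the data are locally Lipschitz and definable in a fixed o-minimal structure.

The idea is as follows. If the exceptional values contained a hypersurface, we could choose approximating sequences that depend definably on a point of that hypersurface, and then differentiate them. The next three lemmas carry out the differentiation. All limits and $O$-estimates in them are taken as $t\downarrow0$ with $s$ fixed.

**Lemma 4.1** *Let $\varphi$ be a definable function on a box, with $\varphi(t,s)=O(t^2)$ for every $s$. After shrinking, $\varphi$ is $C^1$ and:*

(a) *$|D_l\varphi|\le|D_t\varphi|$ on the box, for $l=1,\dots,d$;*

(b) *$D_t\varphi\to0$ for every $s$;*

(c) *if the structure is polynomially bounded, then $D_t\varphi=O(|\varphi|/t)$ for every $s$.*

*Proof* By (O4), we may assume that $\varphi$ is $C^1$ and that each of $\varphi$, $D_l\varphi$ and $|D_l\varphi|-|D_t\varphi|$ is everywhere positive, everywhere negative or identically zero. The case $\varphi\equiv0$ is trivial. Changing sign if necessary, assume $\varphi>0$.

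(a) Suppose $|D_l\varphi|>|D_t\varphi|$, and choose $\sigma=\pm1$ with $\sigma D_l\varphi<0$. Then $\varphi$ decreases in the direction $(1,\sigma e_l)$. Fix $s$ and a small $\delta>0$. For all small $t>0$,

$$\varphi(t+\delta,s+\sigma\delta e_l)\le\varphi(t,s).$$

Letting $t\downarrow0$ gives $\varphi(\delta,s+\sigma\delta e_l)\le0$, a contradiction.

(b) The limit of $D_t\varphi$ exists by (O2). By l'Hôpital's rule it equals $\lim\varphi/t=0$.

(c) By (O2), $\varphi(\cdot,s)$ is nondecreasing near $0$, and $tD_t\varphi/\varphi$ has a limit in $[0,+\infty]$. If the limit were infinite, then for every $r$ the function $\varphi/t^r$ would be increasing near $0$, so $\varphi=O(t^r)$. The definable function $\tau\mapsto1/\varphi(1/\tau,s)$ would then grow faster than every power, which is excluded. □

A *family* for problem (1) consists of definable maps $x^0:U\to X$ and $w^0:U\to\mathbb R^n$, and definable maps $x,\lambda,\mu,w$ on a box $(0,\varepsilon)\times U$, such that at every $(t,s)$

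$$\begin{gathered}\lambda\ge0,\qquad\mu\in M(x^0(s)),\qquad w\in\Lambda(x,\lambda,\mu),\\ \|x-x^0(s)\|+\|w-w^0(s)\|+c(x,\mu)<t^2 .\end{gathered} \tag{3}$$

For a family we put $y:=f\circ x$ and $y^0:=f\circ x^0$.

**Lemma 4.2** *Assume that $m=0$ or that the structure is polynomially bounded. Given a family, we can shrink the box so that $x,y,x^0,y^0$ are $C^1$ and, for every $s$,*

$$D_ty\to0,\qquad D_sy\to D_sy^0(s), \tag{4}$$

$$\langle\lambda,D_ty\rangle\to0,\qquad (D_sy)^\top\lambda\to D_sx^0(s)^\top w^0(s). \tag{5}$$

*Proof* Shrink so that these maps are $C^1$ and $A(x^0(s))$ is a constant set $A$. By (3) and local Lipschitz continuity, the components of $x-x^0$ and $y-y^0$ are $O(t^2)$, and so is $g_j\circ x$ for $j\in A$. Apply Lemma 4.1 to all these functions. Parts (a) and (b) give (4), as well as $D_tx\to0$ and $D_sx\to D_sx^0(s)$.

By (O5), after a further shrinking,

$$\langle w,Dx\rangle=\langle\lambda,Dy\rangle+\sum_{j\in A}\mu_jD(g_j\circ x),\qquad D\in\{D_t,D_1,\dots,D_d\}. \tag{6}$$

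The last sum is empty if $m=0$. Otherwise, parts (a) and (c) of Lemma 4.1 and (3) show that it is $O(c(x,\mu)/t)=O(t)$. Since $w\to w^0(s)$, passing to the limit in (6) gives (5). □

The next lemma is the key step. A multiplier that stays above $1$ could still become negligible after normalization. The lemma shows that this cannot happen along a whole hypersurface of values.

**Lemma 4.3** *Assume that $m=0$ or that the structure is polynomially bounded. Consider a family with $w^0\equiv0$ and $|\lambda|\ge1$, for which $y^0$ is a $(p-1)$-patch. After shrinking, the following hold for every $s$:*

(a) *$\lambda/|\lambda|$ tends to a vector $\theta(s)\in\Delta$ with $D_sy^0(s)^\top\theta(s)=0$;*

(b) *if $\theta_i(s)=0$, then $\lambda_i\to0$.*

*In particular, $\theta_i(s)>0$ for every index $i$ such that $\lambda_i\ge1$ on the box.*

*Proof* Shrink as in Lemma 4.2. The limit $\theta(s)$ exists by (O2) and is definable in $s$. By (5), $(D_sy)^\top\lambda\to0$. Dividing by $|\lambda|\ge1$ and using (4) proves (a). Shrink again so that each $\theta_i$ is either positive on $U$ or identically zero on $U$.

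We now introduce a function that measures the height above the hypersurface $y^0(U)$. Since $\langle\theta(s),\mathbf 1\rangle=1$, part (a) shows that $\mathbf 1$ is not in the range of $D_sy^0(s)$. So the $p\times p$ matrix $[D_sy^0(s),\mathbf 1]$ is invertible. After reducing $U$, the map

$$\Phi(s,\tau):=y^0(s)+\tau\mathbf 1$$

is a $C^1$ diffeomorphism from some $U\times(-\delta,\delta)$ onto an open set $\Omega\subset\mathbb R^p$. Define the definable $C^1$ function $H:\Omega\to\mathbb R$ by $H(\Phi(s,\tau)):=\tau$. Differentiation gives, at the point $\Phi(s,\tau)$,

$$D_sy^0(s)^\top\nabla H=0,\qquad\langle\nabla H,\mathbf 1\rangle=1.$$

These equations determine $\nabla H$, so $\nabla H(\Phi(s,\tau))=\theta(s)$. Consequently,

$$\theta_i\equiv0\quad\Longrightarrow\quad(\nabla H)_i\equiv0\ \text{ on }\Omega. \tag{7}$$

Keep $\Omega$ and $H$ fixed. Since $y(t,s)\to y^0(s)\in\Omega$, by (O4) we can shrink the box so that $y$ takes its values in $\Omega$. The function $h:=H\circ y$ is $O(t^2)$, because $H(y^0(s))=0$. Shrink once more so that Lemma 4.1(a) holds for $h$. Put

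$$\xi:=\lambda-|\lambda|\,\nabla H(y).$$

Then $\langle\xi,\mathbf 1\rangle=0$, and for every partial derivative $D$,

$$\langle\lambda,Dy\rangle=|\lambda|\,Dh+\langle\xi,Dy\rangle. \tag{8}$$

Fix $s$. By (5), the left side of (8) tends to $0$ for every $D$. Taking $D=D_t$ and using $D_ty\to0$, we get

$$|\lambda|\,|D_th|\le o(1)\,(1+\|\xi\|).$$

Taking $D=D_l$ and using $|D_lh|\le|D_th|$, we then get

$$|\langle\xi,D_ly\rangle|\le o(1)\,(1+\|\xi\|),\qquad l=1,\dots,p-1.$$

The matrix $[D_sy,\mathbf 1]$ tends to an invertible matrix, and $\langle\xi,\mathbf 1\rangle=0$. Hence $\|\xi\|\le o(1)(1+\|\xi\|)$, that is, $\xi\to0$.

If $\theta_i(s)=0$, then $\theta_i\equiv0$, and (7) gives $\lambda_i=\xi_i\to0$. This proves (b). □

Our first main result concerns the ASKKT condition itself, without complementarity. For $b\in\mathbb R^m$, let $(1_b)$ denote problem (1) with the constraints $g_j(x)-b_j\le0$, $j\in J$.

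**Theorem 4.1** *Let $p\ge2$, and let $f$ and $g$ be locally Lipschitz and definable in an o-minimal structure. There is a closed definable set $B\subset\mathbb R^m$ with $\dim B<m$ such that, for every $b\notin B$,*

$$\dim\{f(x^0)\mid x^0\text{ is an ASKKT point but not an SKKT point of }(1_b)\}\le p-2.$$

*In particular, the bound holds whenever $m=0$. For $p=2$ it says that the displayed set is finite.*

*Proof* Fix $A\subset J$. Put $q:=p+|A|$ and $F_A:=(f,(g_j)_{j\in A}):\mathbb R^n\to\mathbb R^q$. Let $M_A$ be the set of $\mu\in\mathbb R^m_+$ that vanish outside $A$. Let $Z_A$ be the definable set of all $x^0\in\mathbb R^n$ with the following two properties:

(i) there are $x^k\to x^0$, $\lambda^k\ge\mathbf 1$, $\mu^k\in M_A$ and $w^k\in\Lambda(x^k,\lambda^k,\mu^k)$ with $w^k\to0$;

(ii) $0\notin\Lambda(x^0,\lambda,\mu)$ for all $\lambda>0$ and $\mu\in M_A$.

We claim that $\dim F_A(Z_A)\le q-2$. Otherwise $F_A(Z_A)$ contains a $(q-1)$-patch $y^0$. By (O1), choose definably $x^0(s)\in Z_A$ with $F_A(x^0(s))=y^0(s)$. By (i) and (O1), extend $x^0$ to a family for the *unconstrained* problem with the $q$ objectives $F_A$. This family has $w^0\equiv0$ and multiplier vector $(\lambda,\mu_A)$, where $\lambda\ge\mathbf 1$.

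By Lemma 4.3, for some $s$ the normalized multiplier vector tends to a vector $(\bar\lambda,\bar\mu_A)\ge0$ with $\bar\lambda>0$. Extend $\bar\mu_A$ by zeros to $\bar\mu\in M_A$. Dividing $w$ by $|(\lambda,\mu_A)|$ and using (C), we obtain $0\in\Lambda(x^0(s),\bar\lambda,\bar\mu)$. This contradicts (ii) and proves the claim.

Let $B_A$ be the set of $\beta\in\mathbb R^{|A|}$ for which the fiber

$$Y_A(\beta):=\{y\in\mathbb R^p\mid(y,\beta)\in F_A(Z_A)\}$$

has dimension at least $p-1$. By (O3), $\dim B_A\le(q-2)-(p-1)=|A|-1$. In particular $B_\emptyset$ is empty. Let $B$ be the closure of $\bigcup_{A\subset J}\{b\mid b_A\in B_A\}$. Then $\dim B<m$.

Now let $b\notin B$, and let $x^0$ be an ASKKT point of $(1_b)$ that is not an SKKT point. Let $A$ be its active set. Since $\Lambda$ does not depend on $b$, we have $x^0\in Z_A$, and so $f(x^0)\in Y_A(b_A)$. Each of the finitely many sets $Y_A(b_A)$ has dimension at most $p-2$. □

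For a prescribed right-hand side, the conclusion can fail even with one linear constraint (Example 6.1). We therefore turn to CASKKT sequences, which exist at every local efficient point of a $C^1$ problem. Let

$$V:=\{f(x^0)\mid x^0\text{ is a CASKKT point of (1)}\}.$$

**Theorem 4.2** *Let $p\ge2$, and let $f$ and $g$ be locally Lipschitz and definable in a polynomially bounded o-minimal structure. There is a closed definable set $E\subset\mathbb R^p$ with $\dim E\le p-2$ such that $V\setminus E$ is a $C^1$ hypersurface, possibly empty, with a strictly positive normal vector $\nu(y)\in\Delta$ at each of its points $y$. Moreover, every CASKKT point $x^0$ with $f(x^0)\notin E$ has the following properties.*

(a) *Every CASKKT sequence at $x^0$ satisfies $\lambda^k/|\lambda^k|\to\nu(f(x^0))$.*

(b) *If $x^0$ is CAKKT-regular, then it satisfies the complementary RCCR, and it is an SKKT point with $\lambda=\nu(f(x^0))$.*

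*Proof* *Step 1: the normal vector.* By (O1), every $(p-1)$-patch in $V$ is the map $y^0$ of a family with $w^0\equiv0$ and $\lambda\ge\mathbf 1$. Lemma 4.3 therefore gives:

$$\text{every $(p-1)$-patch in $V$ has a strictly positive normal vector at some point.} \tag{9}$$

Since $p\ge2$, it follows that $V$ contains no open piece of a hyperplane $\{y_p=\text{const}\}$. So $V$ has empty interior. By (O3), there is a closed definable set $E_0$ with $\dim E_0\le p-2$ such that $V_0:=V\setminus E_0$ is a $C^1$ hypersurface. For any $(p-1)$-patch $y^0$ in $V_0$, the range of $D_sy^0(s)$ is the tangent space of $V_0$ at $y^0(s)$.

Let $E_1$ be the set of points of $V_0$ at which the normal line contains no strictly positive vector. By (9), $\dim E_1\le p-2$. For $y\in V_1:=V_0\setminus E_1$, the normal line meets $\Delta$ in exactly one point $\nu(y)$, and $\nu(y)>0$.

*Step 2: limits of the multipliers.* Let $E_2$ be the definable set of $y\in V_1$ with the following property: at some point $x^0$ with $f(x^0)=y$, there is a CASKKT sequence for which $\lambda^k/|\lambda^k|$ has a cluster point $\bar\theta\ne\nu(y)$.

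Suppose that $E_2$ contains a $(p-1)$-patch $y^0$. Choose $x^0(s)$ and $\bar\theta(s)$ definably. Then choose a family with

$$w^0\equiv0,\qquad\lambda\ge\mathbf 1,\qquad\big\|\lambda/|\lambda|-\bar\theta(s)\big\|<t.$$

By Lemma 4.3(a), for some $s$ the vector $\bar\theta(s)\in\Delta$ is normal to $V_0$ at $y^0(s)$. Thus $\bar\theta(s)=\nu(y^0(s))$, a contradiction. Hence $\dim E_2\le p-2$.

*Step 3: the reduced cones.* For $i\in I$, let $E_{3,i}$ be the definable set of $y\in V_1$ such that the inclusion

$$\mathcal L^c_{I\setminus\{i\}}(x^0)\subset\bigcup_{\lambda\ge0}\Lambda(x^0,\lambda,0)+\mathcal L^c_\emptyset(x^0) \tag{10}$$

fails at some $x^0\in X$ with $f(x^0)=y$.

Let $w^0$ belong to the left side of (10) but not to the right side. Then every sequence that exhibits $w^0$ as an element of the left side has $|\lambda^k|\to\infty$. Indeed, write $w^k=u^k+z^k$ with $u^k\in\Lambda(x^k,\lambda^k,0)$ and $z^k\in\Lambda(x^k,0,\mu^k)$. If $\{\lambda^k\}$ had a bounded subsequence, (C) would give a further subsequence with $u^k\to u\in\Lambda(x^0,\lambda,0)$ for some $\lambda\ge0$. Then $w^0-u\in\mathcal L^c_\emptyset(x^0)$, contrary to the choice of $w^0$.

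Suppose that $E_{3,i}$ contains a $(p-1)$-patch $y^0$. Choose such $x^0(s)$ and $w^0(s)$ definably, and then a family with $\lambda_i=0$ and $|\lambda|\ge1/t$. By Lemma 4.2, for some $s$ the vector $(D_sy)^\top\lambda$ has a finite limit and $D_sy\to D_sy^0(s)$. So $\lim\lambda/|\lambda|$, which exists by (O2), is a point of $\Delta$ normal to $V_0$ at $y^0(s)$. Its $i$th component is zero, which contradicts $\nu(y^0(s))>0$. Hence $\dim E_{3,i}\le p-2$.

*Step 4: conclusion.* Let $E$ be the closure of $E_0\cup E_1\cup E_2\cup\bigcup_iE_{3,i}$. Then $\dim E\le p-2$, and $V\setminus E$ is open in $V_0$ and contained in $V_1$. Assertion (a) follows from the definition of $E_2$ and the compactness of $\Delta$.

Let $x^0$ also be CAKKT-regular. Then (10) gives the complementary RCCR. Take a CASKKT sequence at $x^0$ and write

$$w^k/|\lambda^k|=u^k+z^k,\qquad u^k\in\Lambda(x^k,\lambda^k/|\lambda^k|,0),\quad z^k\in\Lambda(x^k,0,\mu^k/|\lambda^k|).$$

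By (a) and (C), along a subsequence $u^k\to u\in\Lambda(x^0,\nu(f(x^0)),0)$. Since $|\lambda^k|\ge1$, we get $-u\in\mathcal L^c_\emptyset(x^0)\subset\mathcal K(x^0)$. This proves (b). □

Thus, outside $E$, the regularity needed in Theorem 3.1 follows from a condition on the constraints alone. We now determine exactly how much must be asked of the constraints.

**Theorem 4.3** *Let $p\ge2$, and let $g$ be locally Lipschitz and definable in a polynomially bounded o-minimal structure. Let $N$ be the set of feasible points that are not CAKKT-regular. The following statements are equivalent.*

(a) *$\dim N\le p-2$.*

(b) *For every definable locally Lipschitz $f:\mathbb R^n\to\mathbb R^p$,*

$$\dim\{f(x^0)\mid x^0\text{ is a CASKKT point but not an SKKT point of (1)}\}\le p-2.$$

(c) *The bound in* (b) *holds for every definable $C^1$ map $f:\mathbb R^n\to\mathbb R^p$.*

*Proof* By Theorem 4.2(b), the set in (b) is contained in $E\cup f(N)$. So (a) implies (b), and clearly (b) implies (c).

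Suppose that (a) fails, and put $d:=p-1$. After a permutation of coordinates, $N$ contains a $d$-patch $x^0(s)=(s,\gamma(s))$, $s\in U$. Choose definably

$$w^0(s)\in\mathcal L^c_\emptyset(x^0(s))\setminus\mathcal K(x^0(s)),$$

and extend $(x^0,w^0)$ to a family with $\lambda\equiv0$, for the zero objective. Shrink so that Lemma 4.2 applies, $w^0$ is $C^1$, the active set $A(x^0(s))$ is constant, and (O5) holds for each $g_j$ along $x^0$. For active $j$ we have $g_j\circ x^0\equiv0$. Hence (5) and (O5) give

$$D_sx^0(s)^\top w^0(s)=0,\qquad D_sx^0(s)^\top z=0\quad\text{for all }z\in\mathcal K(x^0(s)). \tag{11}$$

Let $\pi:\mathbb R^n\to\mathbb R^d$ be the projection onto the first $d$ coordinates. Take a semialgebraic $C^1$ function $\chi$ with compact support in $U$ that equals $1$ on an open ball $U'$. Define

$$F(x):=-\chi(\pi x)\,\langle w^0(\pi x),\,x-x^0(\pi x)\rangle$$

for $\pi x\in U$, and $F(x):=0$ otherwise. Then $F$ is definable and $C^1$. For $s\in U'$ we have $F(x^0(s))=0$ and, by (11), $\nabla F(x^0(s))=-w^0(s)$. Consider the objectives

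$$f_i(x):=x_i\quad(i=1,\dots,d),\qquad f_p(x):=F(x)-\sum_{i=1}^dx_i.$$

Fix $s\in U'$. Since $\sum_if_i=F$ and $w^0(s)\in\mathcal L^c_\emptyset(x^0(s))$, the point $x^0(s)$ is a CASKKT point with $\lambda^k=\mathbf 1$. If it were an SKKT point, there would be $\lambda>0$ and $z\in\mathcal K(x^0(s))$ with

$$\sum_{i=1}^d(\lambda_i-\lambda_p)e_i-\lambda_pw^0(s)+z=0.$$

Multiplying by $D_sx^0(s)^\top$ and using (11) gives $\lambda_i=\lambda_p$ for all $i$. Then $w^0(s)=z/\lambda_p\in\mathcal K(x^0(s))$, a contradiction.

The values $f(x^0(s))=(s,-\sum_is_i)$, $s\in U'$, form a set of dimension $p-1$. So (c) fails. □

**Corollary 4.1** *Let $p=2$, and let the data be locally Lipschitz and semialgebraic. If the CCP holds at all but finitely many feasible points, then $f$ takes only finitely many values at the CASKKT points that are not SKKT points.*

*Proof* The set $N$ is finite, so Theorem 4.3 applies. □

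**Remark 4.1** Real analytic data on $\mathbb R^n$ become globally subanalytic when multiplied by a compactly supported semialgebraic $C^1$ function that equals $1$ on a large ball. The conditions in Definitions 2.1 and 2.2 are local. So the SKKT conclusions of Theorems 4.1 and 4.2 hold for real analytic problems when $x^0$ ranges over a given bounded set.

## 5 A sufficient condition for proper efficiency

Theorem 5.1 of Feng and Li (2018) derives proper efficiency for convex problems when, among other hypotheses, the multipliers $\lambda^k$ are bounded. For CASKKT points in the setting of Theorem 4.2, boundedness is not needed outside $E$.

**Theorem 5.1** *Under the assumptions of Theorem 4.2, let all $f_i$ and $g_j$ be convex. Then every CASKKT point $x^0$ with $f(x^0)\notin E$ minimizes $\langle\nu(f(x^0)),f(\cdot)\rangle$ on $X$, and is properly efficient in the sense of Geoffrion. No constraint qualification is required.*

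*Proof* For a CASKKT sequence, $w^k$ is a subgradient at $x^k$ of the convex function $\langle\lambda^k,f\rangle+\langle\mu^k,g\rangle$. Hence, for $x\in X$,

$$\langle\lambda^k,f(x)\rangle\ge\langle\lambda^k,f(x^k)\rangle-c(x^k,\mu^k)+\langle w^k,x-x^k\rangle.$$

Dividing by $|\lambda^k|\ge1$ and applying Theorem 4.2(a) gives the first assertion. A minimizer of a weighted sum with strictly positive weights is properly efficient (Geoffrion 1968, Theorem 1). □

## 6 Sharpness of the results

The bound $p-2$ is attained for every $p\ge2$ by an unconstrained convex quadratic problem. In Example 3.1, the relative boundary of $T$ consists of CASKKT points that are not SKKT points. The map $f$ is injective on $T$, since $Q=\{x^0\}$ for each $x^0\in T$. So the image of this boundary has dimension $p-2$.

The remaining examples have $p=2$, where the bound means finiteness.

**Example 6.1** (Complementarity is needed for a fixed right-hand side) Let

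$$f(x)=(x_1x_2,\ x_2),\qquad g(x)=-x_1.$$

For $s>0$, take $x^k=(-1/k,s)$, $\lambda^k=(k,1)$ and $\mu^k=ks$. Then

$$k\,(s,-1/k)+(0,1)+ks\,(-1,0)=(0,0),$$

so $(0,s)$ is an ASKKT point. At $(0,s)$, the second component of the multiplier equation forces $\lambda_2=0$. The exceptional values therefore contain the half-line $\{0\}\times(0,\infty)$, although the constraint is linear. Thus $B$ cannot be omitted from Theorem 4.1, and CASKKT cannot be replaced by ASKKT in Theorems 4.2 and 4.3.

**Example 6.2** (Polynomial boundedness is needed for a fixed right-hand side) Consider the $C^1$ data

$$f(x)=\big(|x_1|^{2+x_2^2},\ x_2\big),\qquad g(x)=-x_1.$$

Fix $s>0$ and put $a:=2+s^2$. For small $t>0$, take

$$x=(t,s),\qquad\lambda_1=\frac1{2s\,t^a|\log t|},\qquad\lambda_2=1,\qquad\mu=\lambda_1a\,t^{a-1}.$$

Since $\nabla f_1(x)=(at^{a-1},\,2st^a\log t)$, we have $\lambda_1\nabla f_1(x)+\lambda_2\nabla f_2(x)+\mu\nabla g(x)=0$. As $t\downarrow0$, we have $\lambda_1\to\infty$ and $c(x,\mu)=a/(2s|\log t|)\to0$. So $(0,s)$ is a CASKKT point. It is not an SKKT point, because $\nabla f_1(0,s)=0$ forces $\lambda_2=0$. The exceptional values again contain a half-line, while $N=\emptyset$.

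Every o-minimal structure on the real field that is not polynomially bounded contains the exponential function (Miller 1994), and hence this example. So Theorems 4.2 and 4.3 are valid in an o-minimal structure if and only if it is polynomially bounded.

**Example 6.3** (Smoothness cannot replace definability) Let $C\subset\mathbb R$ be a compact nowhere dense set of positive measure, and let $\varphi\ge0$ be a $C^\infty$ function with zero set $C$. Take $m=0$ and

$$f(x)=\Big(\int_0^x\varphi(\tau)\,d\tau,\ -x\Big).$$

The first objective is strictly increasing and the second is strictly decreasing. So every point is efficient, and hence a CASKKT point. The SKKT condition fails on $C$, and $f(C)$ has positive one-dimensional Hausdorff measure.

**Example 6.4** (A degenerate value set can be entirely exceptional) Take $m=0$ and $f(x)=(x_1^2,\ x_1x_2)$. Without constraints, every ASKKT point is a KKT point by (C), and here every KKT point has $x_1=0$. All the points $(0,s)$ are efficient, so $V=\{(0,0)\}$. For $s\ne0$ the SKKT condition fails at $(0,s)$. Hence the bound $p-2$ cannot be replaced by $\dim V-1$.

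## 7 Concluding remarks

The implication from ASKKT to SKKT holds under the RCCR, which is strictly weaker than the CCR (Theorem 3.1). For definable locally Lipschitz problems with $p\ge2$ and almost every right-hand side, it holds with no regularity condition outside a set of objective values of dimension at most $p-2$ (Theorem 4.1). For fixed constraints, complementary sequences and polynomially bounded structures, Theorem 4.3 gives the necessary and sufficient condition on the constraints for the same bound to hold for all definable objectives.

The results of Sect. 4 bound the exceptional set but do not locate it, and they give no information when the whole value set has dimension at most $p-2$. At a prescribed point, Theorem 3.1 remains the applicable test. For polynomial problems with two objectives, it would be useful to bound the number of exceptional values explicitly in terms of the degrees and the numbers of variables and constraints.
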